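# Universal almost sure rates for recognizable classes of stationary processes and the role of memory words

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter of a stationary ergodic process has a universal rate on a class of processes if some estimator has error at most $\epsilon_n$ eventually almost surely, with one sequence $\epsilon_n\to0$ for the whole class. We characterize the existence of such rates on recognizable classes, meaning those separated from the other ergodic processes by a $\sigma$-compact set of sample paths. Over a finite alphabet these include every testable class and the class of all processes with at least one memory word. Over a countably infinite alphabet one adds a moment condition. On a recognizable class, a parameter with values in a separable metric space has a universal rate if and only if every closed hypothesis about it has a test which almost surely errs only finitely often. No mixing is assumed. The proof rests on a version of the Jayne–Rogers theorem modulo the null sets of a compact family of measures. It follows that the Dembo–Peres criterion for testability is valid on a recognizable class exactly when the class is $\sigma$-compact. Finally, given finitely many memory words with positive transition probabilities, a continuous parameter can have a universal rate only if it is a function of these probabilities. Over a finite alphabet this condition is also sufficient.

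*Key words and phrases.* Nonparametric estimation, stationary processes, universal rates, hypothesis testing.

## 1. Introduction

Suppose that we observe $X_0,\dots,X_n$ from a stationary ergodic process over a finite or countably infinite alphabet and wish to estimate some feature $\theta$ of its distribution. The ergodic theorem often supplies a consistent estimator. Our question is when one can also have a universal rate: a sequence tending to zero, fixed in advance, which eventually bounds the error almost surely for every process under consideration.

The classical answers are negative (cf. Krengel (1978), Shields (1993)). Morvai and Weiss (2020, 2021, 2024) nevertheless found universal rates in large classes which satisfy no mixing condition. The last of these papers assumes a list of memory words, that is, words after which the law of the next output does not depend on the earlier past. It estimates this law with a universal rate along stopping times, and it stresses that its assumption can itself be tested. Two questions remain. Under testable assumptions, what distinguishes the quantities which have universal rates from those which do not? And could memory words give rates for anything besides the laws which follow them?

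The moment conditions give a hint. Morvai and Weiss (2024) obtain rates for conditional expectations under a moment of order greater than one, and their results break down under a first moment. Dembo and Peres (1994), continuing Cover (1973), met the same threshold in a testing problem. From independent samples one can decide, with finitely many errors, whether the mean lies in a given closed set if a moment of order greater than one is finite, but not in general under a first moment.

Our main result shows that the two problems are equivalent. Call a class of ergodic processes recognizable if some $\sigma$-compact set of sample paths has probability one for its members and zero for all other ergodic processes. On such a class, a parameter with values in a separable metric space has a universal rate if and only if the hypothesis $\theta\in F$ can be tested, with almost surely finitely many errors, for every closed set $F$. Nothing else is assumed about the parameter. The tests need not be related to each other, and no bound on the time of their last error is assumed. The result concerns fixed parameters, such as the law following a given memory word, and it asserts the existence of a rate without computing it.

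For independent identically distributed samples from a finite alphabet the equivalence can be read off from known results. There testability is a topological property (cf. Dembo and Peres (1994), and Boeken et al. (2026) for recent developments), and the theorem of Jayne and Rogers (1982) shows that the parameter is continuous on each of countably many closed sets covering the model. This argument fails for ergodic processes. Even $P(X_0=1)$, which is continuous in $P$, has no universal rate. The known conditions for testability are more delicate (cf. Nobel (2006), Ryabko (2012), Wu and Santhanam (2020)), and tests consistent in probability cannot always be made almost surely consistent (Yao (2026)). The difficulty is that a process may imitate another one for a long time with a small probability, and such small probabilities accumulate over many time scales.

We therefore prove a Jayne–Rogers theorem on the space of sample paths, modulo the common null sets of a compact, possibly undominated, family of measures. As in the proofs of the classical theorem by Solecki (1998) and Kačena et al. (2012), we pass to a set on which the conclusion fails everywhere locally and build a counterexample along a tree. The new steps are a description of the accumulated error by a tree of limit measures, and a random choice of a closed set which detects a fixed fraction of that error.

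Section 2 contains definitions and examples. Section 3 proves the theorem on piecewise continuity. Section 4.1 gives the characterization of universal rates, and Section 4.2 applies it to the ergodic theorem and the Dembo–Peres criterion. Section 5 answers the second question above for finite lists of memory words with positive transition probabilities. Section 6 summarizes, and the Appendix states the results quoted from elsewhere.

## 2. Preliminaries

### 2.1. Basic Definitions

Let $\mathcal X$ be finite or countably infinite, and give $\Omega=\mathcal X^{\{0,1,\dots\}}$ the product topology. A process is identified with its law on $\Omega$. We write $X_0^n=(X_0,\dots,X_n)$, and $P(u)$ for the probability that the process begins with the word $u$. Let $\mathcal S$ be the set of stationary laws and $\mathcal E$ the set of ergodic ones. Enumerate the words as $u_1,u_2,\dots$ and put
$$\rho(P,Q)=\sum_j2^{-j}|P(u_j)-Q(u_j)|.$$
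This distance induces the weak topology, in which $\mathcal S$ is a Polish space and $\mathcal E$ is a $G_\delta$ subset.

A *parameter* on a class $\mathcal C\subseteq\mathcal E$ is any map $\theta$ from $\mathcal C$ to a separable metric space $(T,d)$.

**Definition 2.1.** The parameter $\theta$ has a *universal rate* on $\mathcal C$ if there are functions $\theta_n:\mathcal X^{n+1}\to T$ and numbers $\epsilon_n\to0$ such that, for every $P\in\mathcal C$,
$$d(\theta_n(X_0^n),\theta(P))\le\epsilon_n\quad\text{eventually almost surely.}$$

**Definition 2.2.** A hypothesis $\mathcal H\subseteq\mathcal C$ is *testable in $\mathcal C$* if there are functions $\phi_n:\mathcal X^{n+1}\to\{0,1\}$ such that, for every $P\in\mathcal C$, $\phi_n(X_0^n)=I_{\{P\in\mathcal H\}}$ eventually almost surely.

**Definition 2.3.** The class $\mathcal C$ is *recognizable* if there is a countable union $\Gamma$ of compact subsets of $\Omega$ with $P(\Gamma)=1$ for $P\in\mathcal C$ and $P(\Gamma)=0$ for $P\in\mathcal E\setminus\mathcal C$.

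Countable unions and finite intersections of recognizable classes are recognizable.

**Definition 2.4.** A word $w$ is a *memory word* of $P$ if $P(w)>0$ and there is a probability vector $p(\cdot|w)$ with $P(uwy)=P(uw)p(y|w)$ for all words $u$ and letters $y$.

### 2.2. Examples

The first two examples show that recognizability is a weak form of testability.

**Example 2.5.** Let $\mathcal X$ be finite. If $\mathcal C$ is testable in $\mathcal E$, then it is recognizable by
$$\Gamma=\bigcup_N\{x:\phi_n(x_0^n)=1\text{ for all }n\ge N\}.\tag{2.1}$$
This covers $\mathcal E$ itself and the class on which a given word has positive probability. By Lemma 7.4 it covers the class for which a given set of words contains only memory words and words of probability zero. Taking countable unions, the Markov chains of finite order and the processes with at least one memory word form recognizable classes.

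**Example 2.6.** Let $\mathcal X$ be infinite, and let $\psi:\mathcal X\to[0,\infty)$ be such that $\{\psi\le c\}$ is finite for every $c$. The sets $\{x:\sup_n n^{-1}\sum_{i<n}\psi(x_i)\le c\}$ are compact. By the ergodic theorem their union shows that the class with $E\psi(X_0)<\infty$ is recognizable. Intersecting this union with (2.1), we see that each class in Example 2.5 remains recognizable once the condition $E\psi(X_0)<\infty$ is added. The function $\psi$ may grow as slowly as we like.

The next example is the mechanism behind Theorem 3.3 of Morvai and Weiss (2024).

**Example 2.7.** If $w$ is a memory word, the letters following its successive occurrences are independent with law $p(\cdot|w)$. The number of occurrences grows linearly. Hence, by the law of the iterated logarithm, each $p(y|w)$ has the universal rate $n^{-1/3}$ on the class for which $w$ is a memory word.

The last example marks the limits of the main theorem.

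**Example 2.8.** Let $P_\alpha$ be coin tossing with bias $\alpha\in(0,1)$. Enumerate the rationals in $(0,1)$ as $r_1,r_2,\dots$ and put $\theta(\alpha)=\sum_{r_j<\alpha}2^{-j}$. This function is increasing and is continuous at every irrational.

There is no universal rate, even for irrational $\alpha$ alone. Otherwise, by Baire's theorem, for some $N$ the irrationals satisfying
$$P_\alpha(|\theta_n-\theta(\alpha)|\le\epsilon_n)\ge3/4\quad\text{for all }n\ge N$$
would be dense in an open interval. Take $r_j$ in this interval and $n\ge N$ with $2\epsilon_n<2^{-j}$. For such irrationals $\alpha<r_j<\alpha'$ the two events are disjoint. This is impossible when $\alpha$ and $\alpha'$ are close, since the laws of $X_0^n$ are then close.

Among the coins with irrational bias, every hypothesis $\theta\in F$ with $F$ closed is testable: accept when $\theta(\alpha')\in F$ for some $\alpha'$ within $n^{-1/3}$ of the sample mean. Among all the coins $P_\alpha$, which form a recognizable class, every hypothesis that $\theta$ lies in an interval is testable, since it says that $\alpha$ lies in an interval.

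## 3. Piecewise Continuity Modulo a Compact Family of Measures

### 3.1. Definition of the Setting

Stationarity plays no part in this section. Let $Y\subseteq\Omega$ be compact, and let $\mathcal M$ be a weakly compact set of Borel measures on $Y$ of total mass at most one. A statement holds *quasi everywhere* (q.e.) if it holds outside a Borel set which is null for every $\mu\in\mathcal M$. Let $(T,d)$ be a compact metric space, and let $\Theta:Y\to T$ be a Borel function with the following properties.

**(A)** There are locally constant functions $\Theta_n:Y\to T$ which converge to $\Theta$ q.e.

**(B)** For every closed $F\subseteq T$ there are closed sets $A_1\subseteq A_2\subseteq\dots\subseteq Y$ whose union coincides q.e. with $\{\Theta\in F\}$.

**Theorem 3.1.** *Under (A) and (B) there are compact sets $Y_1,Y_2,\dots\subseteq Y$ and continuous functions $g_i:Y_i\to T$ such that $\Theta=g_i$ q.e. on $Y_i$, and*
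$$\mu\Big(Y\setminus\bigcup_iY_i\Big)=0$$
*for every $\mu\in\mathcal M$ under which $\Theta$ is almost everywhere constant.*

When $\mathcal M$ consists of all point masses, this is the theorem of Jayne and Rogers (1982) for the domain $Y$. The proof occupies the rest of the section.

Put $Z=\mathcal M\times T$ and $\pi(\mu,t)=t$. Fix a compatible metric on the compact space $Z$ for which $\pi$ does not increase distances, and write $\beta(z,r)$ for its open balls. Let
$$G=\{(\mu,t)\in Z:\ \Theta=t\ \ \mu\text{-almost everywhere}\}.$$
By (A) and bounded convergence,
$$G=\bigcap_k\bigcup_{n\ge k}\Big\{(\mu,t):\int d(\Theta_n,t)\,d\mu<1/k\Big\}.$$
Thus $G$ is a $G_\delta$ set, and so it is Polish.

A compact set $K\subseteq Y\times T$ is *faithful* if its section $K_x=\{t:(x,t)\in K\}$ is contained in $\{\Theta(x)\}$ for q.e. $x$. Its *loss* at $(\mu,t)$ is
$$\ell_K(\mu,t)=\mu\{x:(x,t)\notin K\}.$$
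Fix $0<\delta<1$. A set $D\subseteq G$ is *good* if $\ell_K\le\delta$ throughout $D$ for a single faithful $K$. The main task is to cover $G$ by countably many good sets.

Put $\gamma_k=2^{-k}\delta/100$ for $k\ge1$. For every $z=(\mu,t)\in Z$ and $k\ge1$, use (A) to choose $n\ge k$ for which the clopen set
$$B(z,k)=\{x\in Y:d(\Theta_n(x),t)>1/k\}$$
satisfies
$$\mu\big(B(z,k)\cap\{\Theta=t\}\big)<\gamma_k.\tag{3.1}$$

### 3.2. Results on Sets Which Are Not Good

By a *tree* we mean a nonempty set of finite sequences of positive integers which is closed under taking initial segments and has no infinite branch. A node without successors is a *leaf*, and the other nodes are *inner*. We write $|u|$ for the length of $u$, and $u\prec s$ if $u$ is a proper initial segment of $s$. Since there is no infinite branch, definitions and proofs may proceed by induction from the leaves to the root.

Fix $D\subseteq G$. Let $V\subseteq Z$ be open, $B\subseteq Y$ clopen and $k\ge1$. Consider a tree in which every inner node $u$ has all the successors $u1,u2,\dots$ and carries a point $z_u=(\mu_u,t_u)\in Z$. Put
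$$V_\emptyset=V,\qquad V_{um}=V_u\cap\beta(z_u,1/m),\qquad B_u=B(z_u,k+|u|).$$
We call this an *obstruction* for $(V,B,k)$ if $z_u\in V_u$ for every inner node $u$, and
$$W_s=\Big\{(\mu,t)\in D\cap V_s:\ \mu\Big(B\cup\bigcup_{u\prec s}B_u\Big)>\delta\Big\}\tag{3.2}$$
is nonempty for every leaf $s$. The points $z_u$ need not lie in $G$. In the application they come from limits of ergodic laws, which need not be ergodic.

**Lemma 3.2.** *If $D$ is not good, then there is an obstruction for $(Z,\emptyset,1)$.*

**Proof:** We combine the usual argument for the determinacy of open games (cf. Kechris (1995)) with compactness. Call $(V,B,k)$ *safe* if it has no obstruction. A safe triple has two properties.

(a) We have $\mu(B)\le\delta$ for all $(\mu,t)\in D\cap V$. Otherwise the tree with one node is an obstruction.

(b) For every $z\in V$ there is an $m$ such that $(V\cap\beta(z,1/m),\,B\cup B(z,k),\,k+1)$ is safe. Otherwise we attach obstructions for $m=1,2,\dots$ to a root carrying $z$, and get an obstruction for $(V,B,k)$.

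Suppose that $(Z,\emptyset,1)$ is safe. We construct finite families $\mathcal F_k$ of triples $(H,V,B)$ with $H\subseteq V$ compact and $(V,B,k+1)$ safe. Start with $\mathcal F_0=\{(Z,Z,\emptyset)\}$.

Let $(H,V,B)\in\mathcal F_{k-1}$. For each $z\in H$ let $V^z$ be the neighbourhood given by (b), and let $N^z\subseteq V^z$ be a closed ball about $z$ of positive radius at most $1/k$. Finitely many of these balls cover $H$. The corresponding triples
$$(H\cap N^z,\ V^z,\ B\cup B(z,k))$$
are the children of $(H,V,B)$, and $\mathcal F_k$ consists of all children of members of $\mathcal F_{k-1}$. Define the compact set
$$K=\bigcap_k\ \bigcup_{(H,V,B)\in\mathcal F_k}(Y\setminus B)\times\pi(H).$$

If $(x,t)\in K$, then for every $k$ there is $z$ with $x\notin B(z,k)$ and $d(t,\pi(z))\le1/k$. Thus $d(\Theta_n(x),t)\le2/k$ for some $n\ge k$. By (A), $K$ is faithful.

If $(\mu,t)\in D$, follow a chain of successive children whose sets $H$ contain $(\mu,t)$. Along it the sets $B$ increase, and by (a) they have measure at most $\delta$. Outside their union we have $(x,t)\in K$. Hence $\ell_K(\mu,t)\le\delta$, so $D$ is good. This proves Lemma 3.2.

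Let $J$ be the set of points of $G$ which have no neighbourhood in $G$ that is a countable union of good sets. It is closed in $G$, hence Polish. Since $G$ has a countable base, $G\setminus J$ is a countable union of good sets. Consequently no nonempty open subset of $J$ is good. Here and below, open subsets of $J$ are relatively open.

We shall use Baire's theorem in the following form.

**(C)** Let $U\subseteq J$ be nonempty and open, and let $A_N$ be increasing closed sets with $\mu(Y\setminus A_N)\to0$ for all $(\mu,t)\in U$. Then for every $\eta>0$ there is an $N$ such that $\mu(Y\setminus A_N)\le\eta$ on some nonempty open subset of $U$.

Indeed, the sets on which these inequalities hold are closed by Lemma 7.1, and they cover $U$.

If $\pi$ had a constant value $t$ on a nonempty open $U\subseteq J$, we could apply (C) to the sets given by (B) for $F=\{t\}$. Since $A_N\times\{t\}$ is faithful, this would give a nonempty good open subset of $J$. So the level sets of $\pi$ are nowhere dense in $J$, and by Baire's theorem
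$$\pi(U)\text{ is uncountable for every nonempty open }U\subseteq J.\tag{3.3}$$

A *frame* is a pair $(U,O)$ in which $U\subseteq J$ is nonempty and open, $O\subseteq T$ is open and $\pi(U)\subseteq O$.

**Lemma 3.3.** *For every frame $(U,O)$ there are a closed set $F\subseteq T$ and countably many frames $(U_s,O_s)$ with the following properties.*

1. *$U_s\subseteq U$ and $O_s\subseteq O\cap F$, and the sets $O_s$ are pairwise disjoint.*
2. *If $A\subseteq Y$ is closed and $\Theta\notin O\setminus F$ q.e. on $A$, then there is an $s$ such that $\mu(Y\setminus A)>\delta/20$ for all $(\mu,t)\in U_s$.*

**Proof:** *Step 1: localization.* Choose a closed ball $I\subseteq O$ of positive radius about a point of $\pi(U)$. Apply (C) to $U\cap\pi^{-1}(\operatorname{int}I)$ and the sets $\{\Theta_n\in I\text{ for all }n\ge N\}$. We get a closed set $A'$ and a nonempty open $D\subseteq U$ such that
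$$\Theta\in O\ \text{ q.e. on }A',\qquad\mu(Y\setminus A')\le\delta/100\ \text{ for }(\mu,t)\in D.\tag{3.4}$$
As $D$ is not good, Lemma 3.2 gives an obstruction for $(Z,\emptyset,1)$.

*Step 2: cells.* The sets $W_s$ in (3.2) are nonempty and open in $J$, and the tree is countable. By (3.3) we can choose, for each leaf $s$, a point $z_s=(\mu_s,t_s)\in W_s$ so that $t_s\ne t_u$ for every other node $u$.

Every sequence of distinct nodes has a subsequence $u_j$ such that $u_j$ extends $vm_j$, for one inner node $v$ and some $m_j\to\infty$. Otherwise repeated use of the pigeonhole principle would produce an infinite branch. Since $z_{u_j}\in\beta(z_v,1/m_j)$, along this subsequence
$$t_{u_j}\to t_v.\tag{3.5}$$

In particular, each leaf value $t_s$ is at a positive distance from the set of all other $t_u$. Choose a closed ball $I_s\subseteq O$ about $t_s$ whose radius is positive and less than a third of that distance. Do this so that only finitely many radii exceed any given positive number. These balls are pairwise disjoint and contain no value of an inner node.

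The *cells* are the balls $I_s$, the distinct singletons $\{t_u\}$ with $u$ inner, and the remainder $R$ of $T$, which may be empty. They form a countable Borel partition of $T$.

*Step 3: labels.* For each inner node $u$ we split $B_u$ into finitely many clopen sets $B_{u,c}$, labelled by cells $c\ne\{t_u\}$, so that
$$\sum_c\mu_u\big(B_{u,c}\cap\{\Theta\notin c\}\big)<\gamma_{|u|+1}.\tag{3.6}$$
To do so, note that by (3.1) the sets $B_u\cap\{\Theta\in c\}$ with $c\ne\{t_u\}$ cover $B_u$ up to $\mu_u$-measure less than $\gamma_{|u|+1}$. By regularity, the same is true of suitable compact subsets of finitely many of them. These compact sets are disjoint, so they extend to a clopen partition of $B_u$.

At each inner node $u$, delete every successor that leads to a leaf $s$ for which $I_s$ is a label used at $u$, together with all its descendants. Only finitely many successors of $u$ are deleted. In the remaining tree, if $u\prec s$ with $s$ a leaf and $c$ is a label used at $u$, then $c$, $\{t_u\}$ and $I_s$ are three different cells.

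*Step 4: a random choice.* Discard $R$, and retain every other cell independently with probability $1/2$. For an inner node $u$ put
$$E_u=\bigcup_{c\text{ discarded}}B_{u,c}\quad\text{if }\{t_u\}\text{ is retained},\qquad E_u=\emptyset\quad\text{otherwise}.$$
For a leaf $s$ let $\xi_s=\mu_s(\bigcup_{u\prec s}E_u)$ if $I_s$ is retained, and $\xi_s=0$ otherwise.

Each point of $\bigcup_{u\prec s}B_u$ lies in some $B_{u,c}$ with $u\prec s$. With probability at least $1/8$, the cell $c$ is discarded while $\{t_u\}$ and $I_s$ are retained. By Fubini's theorem and (3.2), $\mathbb E\xi_s\ge\delta/8$.

For inner nodes define $\xi_u=\limsup_m\xi_{um}$, taken over the remaining successors. These random variables lie in $[0,1]$, so Fatou's lemma gives $\mathbb E\xi_u\ge\limsup_m\mathbb E\xi_{um}$. By induction, $\mathbb E\xi_\emptyset\ge\delta/8$. Fix an outcome with $\xi_\emptyset>\delta/10$.

Starting from the root, form a subtree $\mathcal T$ as follows. An inner node $u$ with $\xi_u>\delta/10$ has infinitely many successors with the same property. Keep all of these if $\{t_u\}$ is retained, and exactly one of them otherwise.

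Let $F$ be the union of the balls $I_s$ over the leaves of $\mathcal T$ and of the retained singletons $\{t_u\}$ over its inner nodes. All these cells are retained. Moreover $F$ is closed. Indeed, a sequence in $F$ either visits one of these closed cells infinitely often or, by (3.5) and the choice of radii, has a subsequence converging to some $t_v$, where $v$ has infinitely many successors in $\mathcal T$. In that case $\{t_v\}$ is retained, so $t_v\in F$.

For each leaf $s$ of $\mathcal T$ put $O_s=\operatorname{int}I_s$ and
$$U_s=\Big\{(\mu,t)\in D\cap V_s:\ t\in O_s,\ \ \mu\Big(\bigcup_{u\prec s}E_u\Big)>\delta/10\Big\}.$$
This set is open in $J$ and contains $z_s$. Property 1 holds.

*Step 5: descent.* Let $A$ be as in property 2, and put $A''=A\cap A'$. By (3.4), $\Theta\in F$ q.e. on $A''$. Since $F$ meets no discarded cell, (3.6) gives
$$\mu_u(A''\cap E_u)<\gamma_{|u|+1}$$
for every inner node $u$ of $\mathcal T$. It follows that $u$ has a successor $um$ in $\mathcal T$ with
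$$\mu(A''\cap E_u)<\gamma_{|u|+1}\quad\text{for all }(\mu,t)\in V_{um}.$$
If $\{t_u\}$ is discarded this is trivial. If it is retained, then arbitrarily large $m$ are available, and we apply Lemma 7.1 to the closed set $A''\cap E_u$.

Following such successors from the root, we reach a leaf $s$. For every $(\mu,t)\in U_s$,
$$\mu(Y\setminus A)\ge\mu(Y\setminus A'')-\frac\delta{100}>\frac\delta{10}-\sum_k\gamma_k-\frac\delta{100}>\frac\delta{20}.$$
This proves Lemma 3.3.

### 3.3. Proof of Theorem 3.1

Suppose that $J\ne\emptyset$, and fix a complete compatible metric on $J$. Apply Lemma 3.3 to the frame $(J,T)$, then to each resulting frame, and so on. Before using a frame of generation $N\ge1$, shrink its first component to a nonempty open set of diameter at most $1/N$ whose closure lies in the first component of its parent. This preserves both conclusions of the lemma.

Write $(U_e,O_e)$ for the frames so obtained and $F_e$ for their closed sets. Define the closed set
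$$F^*=T\setminus\bigcup_e(O_e\setminus F_e),$$
and let $A_N$ be the sets given by (B) for $F^*$.

Each $A_N$ satisfies the assumption of property 2 for every frame. Hence there is a chain of successive frames $e_0,e_1,\dots$, starting at $(J,T)$, such that
$$\mu(Y\setminus A_N)>\delta/20\quad\text{on }U_{e_N},\qquad N\ge1.\tag{3.7}$$
By completeness these sets have a common point $(\mu,t)$.

We claim that $t\in F^*$. For a frame $e_N$ on the chain, $t\in O_{e_{N+1}}\subseteq F_{e_N}$. For a frame $e$ off the chain, $t\notin O_e$ by the nesting and disjointness in property 1. This proves the claim. Since $(\mu,t)\in G$, it follows that $\Theta\in F^*$ $\mu$-almost everywhere. Thus $\mu(Y\setminus A_N)\to0$, contrary to (3.7).

So $J$ is empty, and $G$ is a countable union of good sets. Letting $\delta$ run through $1/2,1/3,\dots$, we obtain a countable family of faithful sets $K$ such that
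$$\inf_K\ell_K(\mu,t)=0\quad\text{for every }(\mu,t)\in G.\tag{3.8}$$

It remains to turn these sets into graphs. Let $K$ be faithful and $\eta>0$. The set $\{x:\operatorname{diam}K_x\ge1/j\}$ is compact and null for every $\mu\in\mathcal M$. It is a decreasing intersection of clopen sets, whose measures are continuous functions on $\mathcal M$. By Dini's theorem it has a clopen neighbourhood $L_j$ with $\mu(L_j)\le\eta2^{-j}$ for all $\mu\in\mathcal M$.

The compact set $K\setminus\bigcup_j(L_j\times T)$ has at most one point in each section. It is therefore the graph of a continuous function $g$ on a compact set $Y'$. We have $g=\Theta$ q.e. on $Y'$, and $\mu(Y\setminus Y')\le\ell_K(\mu,t)+\eta$. Collect these pairs $(Y',g)$ for all $K$ in (3.8) and $\eta=1,1/2,\dots$. This proves Theorem 3.1.

## 4. Results for Universal Rates on Recognizable Classes

### 4.1. Results for Estimating a Parameter

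Stationarity and recognizability enter only through the following lemma.

**Lemma 4.1.** *Let $\mathcal C$ be recognizable by $\Gamma$, let $Y\subseteq\Gamma$ be compact, and let $\mathcal M$ be the weak closure of the set of restrictions $P|_Y$, $P\in\mathcal C$. If a Borel set $N\subseteq Y$ is null for every $P\in\mathcal C$, then it is null for every $\mu\in\mathcal M$.*

**Proof:** Since $N\subseteq\Gamma$, it is null for every ergodic law. By Lemma 7.3 it is null for every finite stationary measure on $\Omega$.

Let $P_j|_Y\to\mu$. Add a point at infinity to $\mathcal X$ if necessary, so that the sequence space becomes compact. Along a subsequence, $P_j$ converges there to a stationary law $Q$. Integrating nonnegative continuous functions shows that $\mu\le Q$.

The set $\Omega$ is contained in its preimage under the shift, and the two sets have the same $Q$-measure. So $Q|_\Omega$ is stationary, and $\mu(N)\le Q(N)=0$. This proves Lemma 4.1.

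**Theorem 4.2.** *Let $\mathcal C$ be a recognizable class of stationary ergodic processes over a finite or countably infinite alphabet. Let $\theta$ be any map from $\mathcal C$ to a separable metric space $(T,d)$. The following are equivalent.*

*(i) $\theta$ has a universal rate on $\mathcal C$.*

*(ii) There are stopping times $\lambda_1<\lambda_2<\cdots$, and estimates $h_n$ and error bounds $e_n$ determined by $X_0^{\lambda_n}$, with the following property. For every $P\in\mathcal C$, almost surely, all $\lambda_n$ are finite, $e_n\to0$, and $d(h_n,\theta(P))\le e_n$ eventually.*

*(iii) For every closed $F\subseteq T$, the hypothesis $\theta(P)\in F$ is testable in $\mathcal C$.*

*(iv) There are compact sets $Y_1,Y_2,\dots\subseteq\Omega$ and continuous functions $g_i:Y_i\to T$ such that, for every $P\in\mathcal C$, $P(\bigcup_iY_i)=1$ and $g_i=\theta(P)$ almost surely on $Y_i$.*

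**Proof:** Clearly (i) implies (ii). Assume (ii), and let $F$ be closed and nonempty. At each time use the most recent $\lambda_n$, and accept if $d(h_n,F)\le e_n$. If $\theta(P)\in F$, we eventually accept. Otherwise $d(h_n,F)\to d(\theta(P),F)>0$, and we eventually reject. This gives (iii).

Assume (iii). Embed $T$ homeomorphically in the Hilbert cube $\bar T$, and let $O_1,O_2,\dots$ be a base of $\bar T$. Each hypothesis $\theta\in O_j$ is testable, because its complement is. At time $n$, find the largest $k\le n$ for which some point of $\bar T$ agrees with the current answers of the first $k$ tests, and let $\Theta_n$ be such a point.

Then $\Theta_n$ is a function of $X_0^n$. For every $P\in\mathcal C$ we have $\Theta_n\to\theta(P)$ almost surely, since any fixed number of the tests are eventually right. Let $\Theta$ be the limit where it exists, and a fixed point elsewhere.

Write $\Gamma$ as a countable union of compact sets. Let $Y$ be one of them, and take $\mathcal M$ as in Lemma 4.1. That lemma gives (A). It also gives (B), with
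$$A_N=\{x\in Y:\phi_n(x_0^n)=1\text{ for all }n\ge N\},$$
where $\phi_n$ tests $\theta\in F\cap T$. Under each $P|_Y$ the function $\Theta$ is almost everywhere constant. So Theorem 3.1 supplies compact sets $Y_i$, which cover $Y$ almost surely for every $P\in\mathcal C$, and continuous functions $g_i:Y_i\to\bar T$ equal to $\Theta$ q.e. on $Y_i$.

We must arrange that the values lie in $T$. By Lemma 7.1 and the compactness of $\mathcal M$, the sets
$$T_{i,k}=\{t\in\bar T:\ \mu(g_i^{-1}\{t\})\ge1/k\text{ for some }\mu\in\mathcal M\}$$
are compact. If $t\in T_{i,k}$, then Lemma 4.1 shows that $P(\Theta=t)>0$ for some $P\in\mathcal C$, so $t=\theta(P)\in T$. Conversely, if $P\in\mathcal C$ and $P(Y_i)\ge1/k$, then $\theta(P)\in T_{i,k}$. We may thus replace $Y_i$ by the sets $g_i^{-1}(T_{i,k})$, $k\ge1$, without losing any probability. Collecting these sets for all the choices of $Y$ gives (iv).

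Assume (iv). By uniform continuity there are $n_1<n_2<\cdots$ such that
$$d(g_i(x),g_i(y))\le1/k\quad\text{whenever }i\le k,\ \ x,y\in Y_i,\ \ x_0^{n_k}=y_0^{n_k}.$$
Put $\epsilon_n=1/k$ for $n_k\le n<n_{k+1}$. Given $X_0^n$, find the least $i$ for which $Y_i$ contains a sequence $y$ beginning with $X_0^n$, and estimate $\theta$ by $g_i(y)$. If there is no such $i$, use any value.

Since the sets $Y_i$ are closed, the index chosen is eventually the least $i$ for which $Y_i$ contains the sample path. Almost surely this index exists and $g_i$ takes the value $\theta(P)$ at the sample path. Hence the error is eventually at most $\epsilon_n$. This gives (i) and proves Theorem 4.2.

**Remark 4.3.** The implication from (ii) to (i) says that on a recognizable class, random error bounds for a parameter along arbitrarily sparse stopping times can be replaced by a deterministic bound at all times. Example 2.8 shows that recognizability cannot simply be omitted, and that intervals do not suffice in (iii).

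**Remark 4.4.** Theorem 4.2 also holds for any weakly compact family $\mathcal C$ of laws over a finite alphabet, stationary or not. In the proof take $Y=\Omega$ and $\mathcal M=\mathcal C$.

### 4.2. An Application: Universal Rates in the Ergodic Theorem

Dembo and Peres (1994) showed that two families of distributions can be told apart from independent samples if they lie in disjoint $F_\sigma$ sets. We now find all recognizable classes on which this criterion remains valid.

Let $\hat P_n(u)$ be the number of occurrences of $u$ in $X_0^n$ divided by $n+1$, and define $\rho(\hat P_n,P)$ by the formula in Section 2.1. The sufficiency of $\sigma$-compactness for testing goes back to Nobel (2006). The new assertion is its necessity.

**Theorem 4.5.** *For a recognizable class $\mathcal C$ the following are equivalent.*

*(a) Whenever $\mathcal H_0$ and $\mathcal H_1$ are disjoint $F_\sigma$ subsets of the space $\mathcal C$, the hypothesis $\mathcal H_1$ is testable in $\mathcal H_0\cup\mathcal H_1$.*

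*(b) $\mathcal C$ is $\sigma$-compact.*

*(c) There are numbers $\epsilon_n\to0$ such that $\rho(\hat P_n,P)\le\epsilon_n$ eventually almost surely for every $P\in\mathcal C$.*

**Proof:** Assume (a). A closed subset of $\mathcal C$ and its complement are both $F_\sigma$. So Theorem 4.2(iii) holds for $T=\mathcal C$ and $\theta(P)=P$. The compact sets $g_i(Y_i)$ from (iv) cover $\mathcal C$, which gives (b).

Assume (b), and let $\mathcal K\subseteq\mathcal C$ be compact. Write $a_nf$ for the average of the first $n$ shifts of $f$. Fix a word $u$, let $f$ be the indicator of its cylinder, and let $\eta>0$. For each $P\in\mathcal K$ there is an $m$ such that $h=|a_mf-P(u)|$ has $E_Ph<\eta^2$. This inequality persists in a neighbourhood of $P$, so $m$ can be taken bounded on $\mathcal K$.

Now $|a_nf-P(u)|\le a_nh+m/n$, and $P(\sup_na_nh>\eta)\le\eta$ by Lemma 7.3. Thus for large $N$,
$$\sup_{P\in\mathcal K}P\Big(\sup_{n\ge N}|\hat P_n(u)-P(u)|>2\eta\Big)\le\eta.$$
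Write $\mathcal C$ as an increasing union of compact sets $\mathcal K_k$. Applying the last bound to finitely many words at a time, choose $N_1<N_2<\cdots$ with
$$\sup_{P\in\mathcal K_k}P\Big(\sup_{n\ge N_k}\rho(\hat P_n,P)>1/k\Big)\le2^{-k}.$$
The Borel–Cantelli lemma gives (c), with $\epsilon_n=1/k$ for $N_k\le n<N_{k+1}$.

Assume (c). A closed subset $\mathcal H$ of $\mathcal C$ is tested by accepting when $\rho(\hat P_n,\mathcal H)\le\epsilon_n$. List the closed sets making up $\mathcal H_0$ and $\mathcal H_1$ in one sequence, and answer according to the first set currently accepted. This gives (a) and proves Theorem 4.5.

## 5. Limitations on Universal Rates for Processes with Given Memory Words

Let $\mathcal V$ be a finite, possibly empty, set of words, none of which is a proper suffix of another. Let $q=(q(\cdot|w))_{w\in\mathcal V}$ be a family of strictly positive probability vectors. Denote by $\mathcal C_q$ the class of ergodic processes for which every $w\in\mathcal V$ is a memory word with $p(\cdot|w)=q(\cdot|w)$. Let $\mathcal C_{\mathcal V}$ be the union of these classes over $q$.

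By Example 2.7 the coordinates of $q$ have universal rates. We now show that a continuous parameter with a universal rate carries no further information about the process.

**Theorem 5.1.** *Let $\mathcal X$ be finite or countably infinite, and let $\mathcal V$ be as above. If $\theta$ has a universal rate on $\mathcal C_{\mathcal V}$, then for each $q$ it is constant on a dense open subset of $\mathcal C_q$. If $\theta$ is also continuous, it is a function of $q$ alone. Conversely, when $\mathcal X$ is finite, every continuous parameter which is a function of $q$ has a universal rate on $\mathcal C_{\mathcal V}$.*

**Proof:** Fix $q$. The class $\mathcal C_q$ is a $G_\delta$ subset of $\mathcal S$, hence Polish. We first construct paths in it (for paths of ergodic measures cf. Sigmund (1977)).

Let $\mathcal S_q^+$ be the convex set of stationary laws which give positive probability to every word and satisfy $Q(uwy)=Q(uw)q(y|w)$ for all $u$, $y$ and $w\in\mathcal V$. It is nonempty. Indeed, take the finite order Markov chain which uses $q$ after the words of $\mathcal V$ and one fixed positive vector otherwise. It is irreducible. It is positive recurrent because a fixed letter has conditional probability bounded away from zero. Denote its stationary law by $P_q$.

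For $Q\in\mathcal S_q^+$, let $Q^{[k]}$ be the stationary Markov chain of order $k$ with the same distribution of $(k+1)$-blocks. When $k$ is at least the length of every word of $\mathcal V$, this chain belongs to $\mathcal P=\mathcal S_q^+\cap\mathcal C_q$. It depends continuously on $Q$, and $\rho(Q^{[k]},Q)\to0$ uniformly in $Q$.

Thus every segment in $\mathcal S_q^+$ is a uniform limit of paths in $\mathcal P$. Also $\mathcal P$ is dense in $\mathcal C_q$, since $(1-\eta)P+\eta P_q\in\mathcal S_q^+$ for $P\in\mathcal C_q$ and $0<\eta<1$.

*We claim that if $\mathcal H$ is testable in $\mathcal C_q$, then $\mathcal H$ or its complement contains a dense open set.* Let $\phi_n$ be a test, and put $A_N^b=\{\phi_n=b\text{ for all }n\ge N\}$ for $b=0,1$. The closed sets
$$\{P\in\mathcal C_q:P(A_N^b)\ge3/4\}\tag{5.1}$$
cover $\mathcal C_q$, and each lies in $\mathcal H$ or in its complement. By Baire's theorem, the interior $O_1$ of $\mathcal H$ and the interior $O_0$ of its complement have a dense union.

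Suppose that both are nonempty, and put $D=\overline{O_0}\cap\overline{O_1}$, with closures taken in $\mathcal C_q$. The two closures cover $\mathcal C_q$, so every path from one to the other meets $D$. Such paths exist by the construction above, so $D\ne\emptyset$.

Apply Baire's theorem to the sets (5.1) on $D$. There are an open $\rho$-ball $W\subseteq\mathcal S$ centred in $D$ and a set $A=A_N^b$ such that $P(A)\ge3/4$ throughout $W\cap D$. By symmetry assume $b=0$. Fix $P'\in O_0\cap W\cap\mathcal P$, take any $P\in O_1\cap W\cap\mathcal P$, and put
$$Q_\lambda=\lambda P+(1-\lambda)P',\qquad1/2\le\lambda\le1.$$

Since $P(A)=0$ and $W$ is convex, this compact segment lies in the open set $\{Q\in W:Q(A)<3/4\}$, which misses $D$. For large $k$ the path $Q_\lambda^{[k]}$ lies in the same open set, and $Q_1^{[k]}\in O_1$. Hence $Q_{1/2}^{[k]}\in\overline{O_1}$.

It follows that members of $O_1\cap W\cap\mathcal P$ come arbitrarily close to $Q_{1/2}$, whose distance from $P'$ is $\rho(P,P')/2$. Since $P$ was arbitrary, the distance from $P'$ to $O_1\cap W\cap\mathcal P$ is zero. This contradicts $P'\in O_0$, and the claim follows.

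Now let $\theta$ have a universal rate. The implication from (i) to (iii) in Theorem 4.2 did not use recognizability, so all closed and all open hypotheses about $\theta$ are testable. Applying the claim to a countable base of $T$ shows that $\theta$ has a constant value $t$ on a dense $G_\delta$ subset of $\mathcal C_q$. Applying it once more to $\{\theta=t\}$ shows that this set contains a dense open set. If $\theta$ is continuous, it equals $t$ throughout $\mathcal C_q$.

Finally let $\mathcal X$ be finite, and let $\theta=\varphi(q)$ be continuous on $\mathcal C_{\mathcal V}$. Since $P_q$ is continuous in $q$, so is $\varphi(q)=\theta(P_q)$. A closed hypothesis about $\theta$ is therefore a closed hypothesis about $q$, and it is testable because $q$ has a universal rate. The class $\mathcal C_{\mathcal V}$ is recognizable by Example 2.5, so Theorem 4.2 applies. This proves Theorem 5.1.

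**Remark 5.2.** Taking $\mathcal V=\emptyset$, no nonconstant continuous parameter has a universal rate on $\mathcal E$, whatever estimator is used. For binary processes in which the letter $1$ is a memory word, $P(X_1=1|X_0=1)$ has a universal rate while $P(X_0=1)$ has none.

## 6. Conclusion

On a recognizable class of stationary ergodic processes, a parameter in a separable metric space fails to have a universal almost sure rate exactly when some single closed hypothesis about it cannot be tested. For the law of the process itself, a rate exists exactly when the class is $\sigma$-compact. For finitely many memory words with positive transition probabilities, those probabilities determine every continuous parameter with a universal rate.

Some cases are not covered. Over an infinite alphabet, recognizability restricts the tails of the marginal distribution. Without recognizability, conditions (i) and (iii) of Theorem 4.2 can differ, and we do not know whether (ii) and (iii) remain equivalent for all Borel classes. Theorem 5.1 leaves open the case of infinite lists of memory words.

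## 7. Appendix

The first two lemmas are standard, cf. Kechris (1995).

**Lemma 7.1.** *For the weak topology on finite measures, $\mu\mapsto\mu(A)$ is upper semicontinuous if $A$ is closed and lower semicontinuous if $A$ is open. In particular, for compact $K\subseteq Y\times T$, the function $(\mu,t)\mapsto\mu\{x:(x,t)\in K\}$ is upper semicontinuous.*

The last assertion follows by applying the first to the product of $\mu$ with the point mass at $t$.

**Lemma 7.2.** *A $G_\delta$ subset of a Polish space is Polish. If a Polish space is covered by countably many closed sets, then the union of their interiors is dense (Baire's theorem).*

The next lemma consists of the ergodic decomposition and the maximal ergodic inequality, cf. Gray (1988) and Krengel (1985).

**Lemma 7.3.** *Every stationary law on $\Omega$ is a mixture of ergodic laws. If $P$ is stationary and $h\ge0$ is integrable, then its ergodic averages satisfy $P(\sup_na_nh>\eta)\le E_Ph/\eta$ for all $\eta>0$.*

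**Lemma 7.4.** *(Morvai and Weiss (2013)) For any set of words over a finite or countably infinite alphabet, the hypothesis that all its words of positive probability are memory words is testable in $\mathcal E$.*
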